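\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}

\title{Local matching indicators as reduced costs: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the theorem of Delon, Salomon and
Sobolevski on local matching indicators for transport on the line with
a concave cost. After a potential is subtracted from the cost, each
indicator is the cost of a single arc, and one exchange along an
alternating path proves the theorem. The original statement needs a
correction when certain indicators vanish; the proof determines exactly
when.
\end{abstract}

\section{Introduction}

When the cost of transport on the line is a concave function of the
distance, sorting the points does not in general give an optimal plan.
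Delon, Salomon and Sobolevski~\cite{note} showed that parts of an
optimal plan can still be recognized locally, from the signs of
alternating sums of costs that they call local matching indicators.
Their proof, given again in~\cite[Section~3.3]{full}, uses the
non-crossing rule~\cite{Aggarwal,McCann} to separate three
configurations. In each of them it identifies the plan on blocks of
points and then combines several inequalities between sums. A related
theorem on hidden arcs~\cite[Theorem~5]{hidden} is proved by uncrossing
in turn all the arcs that leave an interval, with a discussion of
parities.

In this note we replace these arguments with a single exchange, whose
cost is bounded in one line. The configurations merge into one
inequality between six points, and the plan never has to be identified
on any block. We use only a four-point inequality, proved below. In
particular, we need neither strict concavity nor the absence of
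crossings in optimal plans.

Several ingredients are borrowed. Reduced costs and alternating paths
belong to the Hungarian method~\cite{Kuhn}. One case of our six-point
inequality is the monotonicity lemma of~\cite{note}, and the idea of
uncrossing the arc that spans an interval against the arcs that leave it
comes from~\cite{hidden}. The four-point inequality, read on a circle,
is the setting of Buss and Yianilos~\cite{BY}. As we recall that earlier
paper, it also uses cumulative alternating sums and contains a reduction
lemma close to part~(ii) of Theorem~\ref{thm}; we have not compared the
two proofs in detail.

\section{Setting of the problem}

We are given $N$ demands $p_1,\dots,p_N$ and $N$ supplies
$q_1,\dots,q_N$, which are distinct points of $\mathbf R$. The
\emph{arc} $xy$ joining two distinct points has cost
$c(x,y)=g(|x-y|)$, where $g:(0,\infty)\to\mathbf R$ is concave and
non-decreasing. The value $g(0)$, possibly $-\infty$, is never used.
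A \emph{plan} is a permutation $\sigma$ of $\{1,\dots,N\}$, which we
identify with its set of arcs $p_iq_{\sigma(i)}$. It is \emph{optimal}
if it minimizes $\sum_i c(p_i,q_{\sigma(i)})$.

\section{Chains}

Two arcs with four distinct ends \emph{cross} if exactly one end of the
first lies between the ends of the second. Equivalently, they cross as
chords when the line is closed into a circle. In that case
\begin{equation}\label{uncross}
 c(x,y)+c(x',y')\le c(x,x')+c(y,y')
 \qquad\text{($xx'$ crossing $yy'$).}
\end{equation}
Indeed, if $\alpha,\beta,\gamma$ are the successive gaps between the
four points, the crossing arcs cost $g(\alpha+\beta)+g(\beta+\gamma)$.
This is at least $g(\alpha)+g(\gamma)$ by monotonicity, and at least
$g(\beta)+g(\alpha+\beta+\gamma)$ by concavity. These are the costs of
the two other pairings.

The theorem of~\cite{note} concerns a \emph{chain}, so we assume from
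now on that
\[
 p_1<q_1<p_2<q_2<\dots<p_N<q_N .
\]
Put $u(p_1)=0$, and define $u$ on the chain from left to right by
requiring $u(x)+u(y)=c(x,y)$ whenever $x$ and $y$ are consecutive. The
\emph{reduced cost}
\[
 r(x,y)=c(x,y)-u(x)-u(y)
\]
then vanishes on consecutive points. If two sums of costs involve each
point equally often, their difference is unchanged when $c$ is replaced
with $r$. This applies in particular to two matchings of the same
points.

\section{Local matching indicators}

The indicators of order $k\ge1$ are defined in~\cite{note} by
\begin{align*}
 I^p_k(i)&=c(p_i,q_{i+k})+\sum_{\ell=0}^{k-1}c(p_{i+\ell+1},q_{i+\ell})
           -\sum_{\ell=0}^{k}c(p_{i+\ell},q_{i+\ell}),\\
 I^q_k(i)&=c(p_{i+k+1},q_i)+\sum_{\ell=1}^{k}c(p_{i+\ell},q_{i+\ell})
           -\sum_{\ell=0}^{k}c(p_{i+\ell+1},q_{i+\ell}),
\end{align*}
for $1\le i\le N-k$ and $1\le i\le N-k-1$ respectively. We call
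$[p_i,q_{i+k}]$ and $[q_i,p_{i+k+1}]$ their \emph{windows}. An indicator
compares two matchings of the points in its window, and all its arcs but
the first join consecutive points. Hence
\begin{equation}\label{reduced}
 I^p_k(i)=r(p_i,q_{i+k}),\qquad I^q_k(i)=r(p_{i+k+1},q_i).
\end{equation}

\begin{thm}\label{thm}
Assume that $I^p_{k_0}(i_0)<0$ (resp.\ $I^q_{k_0}(i_0)<0$), and let
$[a,b]$ be the window of this indicator. Assume that all indicators of
order less than $k_0$ with window in $[a,b]$ are nonnegative. Let $S$ be
the set of the $2k_0$ points of the chain in $(a,b)$, and let $M$ be the
matching of $S$ by the arcs $p_iq_{i-1}$ (resp.\ $p_iq_i$),
$i=i_0+1,\dots,i_0+k_0$. Then:
\begin{enumerate}
\item[(i)] every optimal plan matches the points of $S$ among themselves;
\item[(ii)] every optimal plan stays optimal when its arcs in $S$ are
replaced with $M$;
\item[(iii)] all optimal plans contain $M$ if and only if no indicator
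$I^q$ (resp.\ $I^p$) with window in $[a,b]$ is zero.
\end{enumerate}
\end{thm}

The hypothesis is the local one of~\cite[Theorem~3.2]{full}. It is
weaker than that of~\cite[Theorem~1]{note}, where all indicators of
lower order are nonnegative. Both papers conclude that all optimal plans
contain $M$, without the condition in~(iii). By~(iii), we obtain their
conclusion in every case in which it is true.

The exceptional case does occur, even for a strictly concave cost. Take
$g(x)=\sqrt x$ and
\[
 (p_1,q_1,p_2,q_2,p_3,q_3)=(0,56,60,61,65,121).
\]
Then $I^p_1(1)=I^p_1(2)=\sqrt{61}+1-\sqrt{56}>0$, $I^q_1(1)=0$ and
$I^p_2(1)=14-2\sqrt{56}<0$. The two plans that contain $p_1q_3$ cost
$11+2+2$ and $11+1+3$, and any other plan costs at least
$2\sqrt{56}+1>15$. So both are optimal, and only the first contains $M$.

The proof rests on the following consequence of~\eqref{uncross}.

\begin{lemma}\label{six}
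Let $a<s<t<b$, and let $y\ne z$ be points outside $(a,b)$. Then
\[
 c(y,z)-c(y,s)-c(t,z)\le c(a,b)-c(a,s)-c(t,b).
\]
For points of the chain, the same holds with $r$ in place of $c$.
\end{lemma}

\begin{proof}
On the circle, the order of the points is $a,s,t,b,z,y$ or
$a,s,t,b,y,z$, where the fifth point may equal $b$ and the sixth may
equal $a$. For the first order, add the inequalities
\[
 c(a,z)+c(t,b)\le c(a,b)+c(t,z),\qquad
 c(y,z)+c(a,s)\le c(a,z)+c(y,s).
\]
They are instances of~\eqref{uncross}, or identities when $z=b$ and
$y=a$ respectively. For the second order, $ys$ crosses $tz$, so that
$c(z,s)+c(t,y)\le c(y,s)+c(t,z)$. Exchanging $y$ and $z$ therefore does
not decrease the left-hand side of the claim, and it brings us back to
the first order. Finally, passing from $c$ to $r$ adds $u(s)+u(t)$ to
both sides.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
We treat the case $I^p_{k_0}(i_0)<0$; for the other, exchange the roles
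of demands and supplies. Thus $a$ is a demand, $b$ is a supply, and $M$
joins each supply of $S$ to the next point on its right.
By~\eqref{reduced}, the hypotheses say that
\begin{equation}\label{signs}
 r(a,b)<0,\qquad
 r\ge0\ \text{ on all other demand--supply pairs in }[a,b].
\end{equation}

(i) Suppose not. Since $S$ has as many demands as supplies, some optimal
plan $\sigma$ matches a supply $s\in S$ to a demand $y\notin S$. Among
all such pairs $(\sigma,s)$, choose one with $s$ leftmost. Starting from
$y$, follow the arcs of $\sigma$ and of $M$ alternately. As both are
matchings and $M$ does not cover $y$, no point is repeated, so the path
leaves $S$ at some supply $z$ (Fig.~\ref{fig}). Write it as
\[
 y,\ s_1,\ t_1,\ \dots,\ s_m,\ t_m,\ z,
 \qquad s_1=s,\quad s_jt_j\in M,
\]
and put $t=t_m$.

No $s_j$ lies to the left of $s$. Otherwise the first one satisfies
$s_j<s<t_{j-1}$, so the arcs $t_{j-1}s_j$ and $ys$ of $\sigma$ cross.
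By~\eqref{uncross}, replacing them with $ys_j$ and $t_{j-1}s$ gives an
optimal plan, against the choice of $s$. Hence $s\le s_m<t$, and
Lemma~\ref{six} applies.

Now replace the arcs of $\sigma$ on the path with $yz$ and the arcs
$s_jt_j$. This gives a plan. Since $r(s_j,t_j)=0$, the cost changes by
\[
 r(y,z)-r(y,s)-r(t,z)-\sum_{j=1}^{m-1}r(t_j,s_{j+1})
 \;\le\; r(a,b)-r(a,s)-r(t,b)\;<\;0,
\]
by Lemma~\ref{six} and~\eqref{signs}. This contradicts the optimality of
$\sigma$.

(ii) By~\eqref{signs}, the arcs of an optimal plan in $S$ have $r\ge0$,
while those of $M$ have $r=0$. The replacement, which is possible
by~(i), thus does not increase the cost. It cannot decrease it either,
so all the replaced arcs have $r=0$.

(iii) Suppose that an optimal plan omits an arc of $M$, and take the
leftmost such arc. By~(i), the plan matches the supply of this arc to a
demand of $S$ lying to the right of the arc. The reduced cost of this
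pair is an indicator $I^q$ by~\eqref{reduced}, and we have just seen
that it is zero. Conversely, an indicator $I^q$ with window in $[a,b]$
compares a part of $M$ with a different matching of the same points. If
it is zero, we can substitute that matching in an optimal plan given
by~(ii), and obtain an optimal plan that does not contain $M$.
\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=1.1]
\draw (-.6,0)--(9.6,0);
\foreach \x in {0,1.5,4,6} \node at (\x,0) {$\bullet$};
\foreach \x in {3,5,7.5,9} \node at (\x,0) {$\times$};
\draw (0,0) to[bend left=55] (3,0);
\draw (4,0) to[bend left=70] (5,0);
\draw (6,0) to[bend left=55] (9,0);
\draw[dashed] (3,0) to[bend left=70] (4,0);
\draw[dashed] (5,0) to[bend left=70] (6,0);
\draw[dashed] (0,0) .. controls (.5,2) and (8.5,2) .. (9,0);
\foreach \x/\lab in {0/y,1.5/a,3/s_1,4/t_1,5/s_2,6/t_2,7.5/b,9/z}
  \node at (\x,-.35) {$\lab$};
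\end{tikzpicture}
\caption{An exchange with $m=2$. The dashed arcs replace the solid arcs
of $\sigma$. In general, each of $y$ and $z$ may lie on either side of
$S$.}\label{fig}
\end{figure}

\section{The algorithm for chains}

Vanishing indicators do no harm to the reduction on which the algorithm
of~\cite{note} is built. If some indicator is negative, take one of
least order, record $M$ and delete $S$. The remaining points form a
chain, and by~(ii) any optimal plan for them, together with $M$, is
optimal. If no indicator is negative, then $r\ge0$ on all demand--supply
pairs by~\eqref{reduced}, and the plan $\sigma(i)=i$ is optimal because
its reduced cost is zero.

The proof also covers an unbalanced chain $p_1<q_1<\dots<q_N<p_{N+1}$,
in which one point $p_i$ stays unmatched. This case has a separate proof
in~\cite[Section~3.3.3]{full}. Add a fictitious supply $\omega>p_{N+1}$
whose cost to every point is zero. For $x_1<x_2<x_3<\omega$,
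inequality~\eqref{uncross} says that $c(x_1,x_2)$ and $c(x_2,x_3)$ are
at most $c(x_1,x_3)$, which holds by monotonicity. Since we used nothing
about $c$ but its symmetry and~\eqref{uncross}, Theorem~\ref{thm}
applies to every window of the unbalanced chain.

\end{document}
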